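# Implementation under Context Misalignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a designer can rely on forward induction when agents disagree, at any order, about which types are possible. We study quasi-linear environments with private consumption, finitely many payoff types, and interdependent valuations. A context lists the opponents' types that an agent deems possible and restricts her initial beliefs about them, but not her beliefs about play. Contexts may exclude the truth. We show that every ex post incentive compatible social choice function is virtually implementable in strongly rationalizable strategies, for all contexts at once, if and only if no two payoff types are *twins*. This condition can be read off the valuations and holds generically, however strong the interdependence. Earlier positive results rely on a context that is transparent to the agents. Our mechanisms are finite and use unobserved moves and small side payments. They contain moves that are never made, whose purpose is to fix what a surprised agent concludes.

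## 1 Introduction

### 1.1 Motivation & Results

A seller faces two buyers, Ann and Bob. Each has a payoff type $\theta_i\in\{0,1\}$ and values a divisible good at $\theta_i+2\theta_j$ per unit. With suitable beliefs, either payoff type expects a unit to be worth $3/2$. For this reason, no static mechanism can tell the payoff types apart for all beliefs (Bergemann & Morris, 2009). Suppose the seller uses the mechanism in Figure 1 instead.

```
 Ann ---- In ----> Bob ---- Buy ----> (1/2, 1/2)
  |                 |
 Out               Pass
  |                 |
(0, 0)           (1/2, 0)
```
*Figure 1: Quantities received by Ann and Bob, at a unit price of 5/2.*

Only $\theta_a=1$ can rationally choose *In*. If Bob reasons by forward induction, he infers this and buys exactly when $\theta_b=1$. The path (*In*, *Pass*) therefore tells the seller that the state is $(1,0)$.

Müller (2016) shows that inferences of this kind are powerful: in private consumption environments with generic valuations, dynamic mechanisms virtually implement every ex post incentive compatible social choice function. Battigalli & Catonini (2026) prove that transparent restrictions on beliefs about types cannot add forward-induction paths, so that Müller's result is robust to such restrictions.

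Now let the agents' contexts be misaligned, as in Guarino & Ziegler (2022). Ann takes it as transparent that each buyer is initially certain that the payoff types are equal. Bob takes it as transparent that each is initially certain that they differ. In state $(1,1)$, Ann expects the value $3$ and chooses *In*. The two types of Ann that Bob can imagine expect the values $1$ and $2$, so he finds no rational explanation for her move. He may keep believing that $\theta_a=0$, and pass. The seller then draws a false conclusion.

So the theorem of Battigalli & Catonini does not extend to misaligned contexts, even when every context contains every payoff type. Further difficulties arise if Ann suspects that Bob's context differs from hers, or if a context omits a payoff type. A designer who follows Wilson (1987) cannot assume these cases away. The question is whether dynamic mechanisms keep any of their advantage.

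Generically, they keep all of it. We work with finitely many payoff types, quasi-linear utility, and private consumption. Each type has its own context, which restricts beliefs about types and leaves beliefs about play free. No consistency is imposed across contexts. **Theorem 1** shows that the following are equivalent:

1. no two payoff types are twins;
2. some finite mechanism reveals the state, whatever the contexts;
3. every ex post incentive compatible social choice function is virtually implementable, whatever the contexts.

Two payoff types are twins if they have the same valuation against two profiles of opponents' payoff types that are themselves, agent by agent, equal or twins. Generic valuations have no twins. A single number of reasoning steps suffices for all contexts.

The proof rests on a simple observation: the designer cannot prevent a surprise, but can choose its most rational explanation. In our mechanism the agents hold a dialogue. Beforehand, an agent's opponents can secretly trigger a *drill*, in which she is shown a simulated dialogue. No drill survives the whole elimination procedure. Each one survives a prescribed number of steps, and only for types that can afford certain bets.

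A surprised agent believes in the longest-lived drill that her context allows. We order the drills so that this one pins down her opponents' payoff types. Her conclusion may be false, but she is certain of it and is rewarded for stating it. Her valuation then identifies her own payoff type.

### 1.2 Related Literature

Battigalli & Friedenberg (2012) show that the implications of Rationality and Common Strong Belief in Rationality (RCSBR; Battigalli & Siniscalchi, 2002) depend on the ambient type structure. Guarino & Ziegler (2022), following a suggestion of Brandenburger & Friedenberg (2010), give each player her own structure and obtain new predictions. Piermont & Zuazo-Garin (2021) show that forward-induction predictions are sensitive to small higher-order disagreements about the set of payoff states. These papers take the game as given, whereas we design it.

The closest results are those of Müller (2016) and Battigalli & Catonini (2026). We drop transparency, let contexts exclude the true types, and obtain a condition that is necessary as well as sufficient. Our definition of twins is a version of the inseparability of Bergemann & Morris (2009), with point beliefs in place of arbitrary beliefs.

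Several parts of the construction are borrowed. From Müller we take the idea that a move justified only by an extreme valuation teaches later movers, whose choices can then be put to use. The reporting stage is that of Abreu & Matsushima (1992). Layered bets are used to elicit hierarchies by Dekel, Fudenberg & Morris (2006) and Bergemann, Morris & Takahashi (2017). That an unused option can steer inference goes back at least to Ben-Porath & Dekel (1992). To our knowledge, drills and their use to control belief revision in an unknown context are new.

### 1.3 Synopsis

Section 2 sets up the model. Section 3 introduces twins and two tools. Section 4 states the results and describes the mechanism. Section 5 shows why contexts must leave beliefs about play free, and Section 6 discusses limitations. The proofs of the results in Sections 2–4 are in the Appendix.

## 2 Background Knowledge

### 2.1 Environments & Mechanisms

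The agents are $I=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a finite set $\Theta_i$ of *payoff types*, and $\Theta:=\prod_j\Theta_j$ is the set of *states*. An *outcome* is a pair $(q,y)\in Q\times\mathbb R^I$. Here $q_i\in\mathbb R^L$ lists the quantities or probabilities of the goods that $i$ receives, and $y_i$ is her transfer. The set $Q\subseteq(\mathbb R^L)^I$ is convex and has nonempty interior. Utility is
$$u_i(q,y,\theta):=v_i(\theta)\cdot q_i+y_i,$$
where the *valuation* $v_i:\Theta\to\mathbb R^L$ is arbitrary. Auctions of one or several goods are examples.

A *social choice function* (SCF) is a map $f:\Theta\to Q\times\mathbb R^I$. It is *ex post incentive compatible* if $u_i(f(\theta),\theta)\ge u_i(f(\theta_i',\theta_{-i}),\theta)$ for all $i$, $\theta$, and $\theta_i'$.

A *mechanism* is a finite extensive form with perfect recall and an outcome at each terminal history. Moves may be simultaneous or unobserved. We write $S_i$ for $i$'s strategies, $o(s)$ for the outcome of a profile $s$, and $S_{-i}(h)$ for the opponents' profiles that allow information set $h$.

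### 2.2 Contexts

**Definition 1 (Context Structure).** A *context structure* consists, for each $i\in I$, of:

- a nonempty measurable space $T_i$ of *types* and a measurable map $\vartheta_i:T_i\to\Theta_i$;
- for each $t_i$, a nonempty measurable set $C_i(t_i)\subseteq T_{-i}$, its *context*;
- for each $t_i$, a nonempty set $\Pi_i(t_i)$ of probability measures on $C_i(t_i)$, its admissible *initial beliefs*.

Type $t_i$ never entertains a profile outside $C_i(t_i)$, whatever she observes. The definition covers the following cases.

- The belief-free model has $T_i=\Theta_i$, $C_i(t_i)=\Theta_{-i}$, and all initial beliefs admissible.
- A transparent Harsanyi type space has $C_i(t_i)=T_{-i}$ and a single initial belief for each type.
- Player-specific closures, in the manner of Guarino & Ziegler, correspond to a disjoint union of transparent type spaces. Each agent's real type is drawn from her own component.

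In general, an agent may be uncertain or mistaken about the others' contexts at every order.

### 2.3 Solution Concept

A *conditional probability system* (CPS) for $t_i$ specifies a belief $\mu(\cdot\mid h)$ conditional on the event $S_{-i}(h)\times C_i(t_i)$, for the root and for each information set $h$ of $i$, subject to the chain rule. It *strongly believes* $E\subseteq S_{-i}\times T_{-i}$ if $\mu(E\mid h)=1$ whenever $E$ meets $S_{-i}(h)\times C_i(t_i)$. A strategy is a *sequential best reply* if it is optimal, for payoff type $\vartheta_i(t_i)$, at each information set that it allows. Sequential best replies exist and are best replies to the initial belief.

Let $R_i^0:=S_i\times T_i$. Let $(s_i,t_i)\in R_i^{m+1}$ if there is a CPS $\mu$ for $t_i$ such that:

1. the initial marginal of $\mu$ on types belongs to $\Pi_i(t_i)$;
2. $\mu$ strongly believes each of $R_{-i}^0,\dots,R_{-i}^m$;
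3. $s_i$ is a sequential best reply to $\mu$.

These sets decrease with $m$. We write $R_i^m(t_i)$ for their sections and $R_i^\infty:=\bigcap_mR_i^m$. Throughout, we consider structures in which the sets $R_i^m$ are measurable, which is automatic for countable discrete type sets.

This is strong rationalizability with belief restrictions (Pearce, 1984; Battigalli & Siniscalchi, 2003), applied to each type within its own context. In the transparent case it is the behavioral counterpart of RCSBR (Battigalli & Prestipino, 2013).

An *$m$-conjecture* of $t_i$ is a probability measure on $S_{-i}\times C_i(t_i)$ that is concentrated on $R^m_{-i}$ and whose marginal on types lies in $\Pi_i(t_i)$.

**Lemma 1.** *In every mechanism and for every $m$:*

1. *$R_i^m(t_i)$ is nonempty, and hence so is $R_i^\infty(t_i)$;*
2. *every strategy in $R_i^{m+1}(t_i)$ is a best reply to an $m$-conjecture;*
3. *every $m$-conjecture is the initial belief of a CPS whose sequential best replies all lie in $R_i^{m+1}(t_i)$.*

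**Definition 2 (Implementation).** An SCF $f$ is *virtually implementable under misalignment* if, for every $\varepsilon>0$, there is a mechanism such that
$$\|o(s)-f(\vartheta(t))\|\le\varepsilon$$
for every context structure, every $t\in\prod_jT_j$, and every $s\in\prod_jR_j^\infty(t_j)$. A mechanism *reveals the state under misalignment* if a fixed function of the terminal history equals $\vartheta(t)$ in all these cases.

The mechanism is chosen before the structure. The real profile $t$ is arbitrary, so $t_{-i}$ need not belong to $C_i(t_i)$.

## 3 Derived Objects

### 3.1 Twins

**Definition 3 (Twins).** A profile of relations $\approx_j$ on the sets $\Theta_j$ is *self-supporting* if, whenever $\theta_i\approx_i\theta_i'$, there are $\theta_{-i}$ and $\theta'_{-i}$ such that
$$\theta_j\approx_j\theta_j'\ \text{ for all }j\ne i,\qquad v_i(\theta_i,\theta_{-i})=v_i(\theta_i',\theta_{-i}').$$
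Two distinct payoff types are *twins* if a self-supporting profile relates them. The environment is *twin-free* if there are no twins.

The identity relations are self-supporting, and so is any union of self-supporting profiles. In particular, $v_i(\cdot,\theta_{-i})$ is injective in a twin-free environment.

If $v_i(\theta)\ne v_i(\theta')$ whenever $\theta_i\neq\theta_i'$, there are no twins. So the twin-free valuations include an open set of full measure. Ties are also compatible with the condition.

**Example (Running Example).** Take two agents with $v_i=\theta_i+\gamma\theta_j$, finite sets $\Theta_i\subset\mathbb R$, and $\gamma>1$. A pair of twins at distance $d$ must be supported by a pair of twins at distance $d/\gamma$. By finiteness there are none, however many ties $v_i$ has. With $\gamma=1$ and $\Theta_i=\{0,1\}$, the two payoff types are twins.

### 3.2 Test Trades & Valuation Hierarchies

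List the distinct vectors $v_i(\theta)$, over all $i$ and $\theta$, as $w^1,\dots,w^K$ in weakly decreasing order of Euclidean norm. For $l>k$,
$$|w^k|^2-w^l\cdot w^k=\tfrac12\left(|w^k|^2-|w^l|^2+|w^k-w^l|^2\right)>0 .$$
Let $\alpha>0$ be a lower bound on these numbers. One unit of *test trade $k$* gives an agent the bundle $w^k/\alpha$ at the price $|w^k|^2/\alpha-1$. Write $g_k(w)$ for its net value at valuation $w$. Then, for some $\kappa\ge1$,
$$g_k(w^k)=1,\qquad g_k(w^l)\le0\ \text{ if } l>k,\qquad |g_k(w^l)|\le\kappa\ \text{ for all }k,l. \tag{1}$$

Define the *valuation hierarchies* of depth $d$ by $\Sigma_i^0:=\{*\}$ and $\Sigma_i^{d+1}:=\Sigma_{-i}^d\times\{1,\dots,K\}$. Every payoff type *fits* $*$. A payoff type $\theta_i$ *fits* $(\sigma_{-i},k)$ if $v_i(\theta_i,\theta_{-i})=w^k$ for some $\theta_{-i}$ that fits $\sigma_{-i}$ agent by agent.

We order hierarchies recursively. The set $\Sigma^d_{-i}$ is ordered lexicographically across agents, and $\Sigma_i^{d+1}$ is ordered first by $\sigma_{-i}$ and then by $k$.

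**Lemma 2.** *If the environment is twin-free, there is $D\ge1$ such that at most one payoff type fits each hierarchy of depth $D$.*

## 4 Characterization

### 4.1 Statements

**Proposition 1.** *If $f$ is virtually implementable under misalignment, then it is ex post incentive compatible, and $f(\theta_i,\cdot)=f(\theta_i',\cdot)$ whenever $\theta_i$ and $\theta_i'$ are twins.*

**Theorem 1.** *For an environment as in Section 2.1, the following are equivalent.*

1. *The environment is twin-free.*
2. *Some mechanism reveals the state under misalignment.*
3. *Every ex post incentive compatible SCF is virtually implementable under misalignment.*

*When they hold, the mechanisms can be chosen so that the conclusions apply to all profiles in $\prod_jR_j^{m}(t_j)$, for a finite $m$ that does not depend on the context structure.*

Thus, in a twin-free environment, ex post incentive compatibility is necessary and sufficient for virtual implementation under misalignment.

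**Corollary 1.** *Suppose one good is for sale, each $\Theta_i\subset[0,1]$ is finite, and $v_i=\theta_i+\gamma\sum_{j\ne i}\theta_j$. For all but finitely many $\gamma\in(0,1)$, the efficient allocation with generalized Vickrey payments is virtually implementable under misalignment.*

By contrast, if each $\Theta_i$ contains $0$ and $1$ and $\gamma>1/(n-1)$, static mechanisms robustly virtually implement only constant SCFs (Bergemann & Morris, 2009).

### 4.2 The Mechanism

Fix a twin-free environment, an ex post incentive compatible $f$, and $\varepsilon>0$. Take $D$ from Lemma 2 and set
$$N:=1+\sum_j|\Theta_j|,\qquad \delta:=\frac1{10\kappa(N+1)(K+1)}.$$
All trades and payments below are *side terms*, which are scaled down at the end.

**Transcripts.** A dialogue has $N$ rounds. In each round, the agents who have not retired speak in the order $1,\dots,n$. The speaker sends a *bid* $k\in\{1,\dots,K\}$, a *challenge* $\theta\in\Theta$, or *quit*. A bid $k$ will indicate that she finds valuation $w^k$ possible. A challenge $\theta$ will mean "this is a drill and the state is $\theta$." A challenge or a quit retires her.

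A *transcript* $h$ is a sequence of messages sent so far. The sets $\Psi_j(h)\subseteq\Theta_j$ record what it says about payoff types. They start from $\Theta_j$. A message of agent $i$ changes only $\Psi_i$, as follows:
$$\begin{aligned}
\Psi_i(h,k)&:=\{\theta_i\in\Psi_i(h): v_i(\theta_i,\theta_{-i})=w^k\text{ for some }\theta_{-i}\in\Psi_{-i}(h)\},\\
\Psi_i(h,\theta)&:=\Psi_i(h)\cap\{\theta_i\},\qquad \Psi_i(h,\text{quit}):=\emptyset .
\end{aligned}$$

**Ranks.** Traverse the tree of transcripts depth first, handing out consecutive integers starting from $D$. On arriving at $h$, give it the next integer, its *rank* $\ell(h)$. If $h$ is not final and $i$ speaks at $h$, continue in this order:

1. traverse the subtrees of $(h,1),\dots,(h,K)$;
2. hand out one integer $x(h,\sigma_{-i})$ for each $\sigma_{-i}\in\Sigma_{-i}^D$, giving *larger* integers to *earlier* profiles;
3. traverse the subtrees that follow challenges and quit.

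Let $m_0$ be the last integer handed out.

**Opening moves.** At the root, each agent $i$ privately chooses four things.

- A *license* $\sigma_i$, which is a valuation hierarchy of depth at most $D$.
- A *cue* for agent $i+1$ (modulo $n$), which is one of that agent's licenses.
- A *clock* $x_i\in\{0,\dots,m_0\}$.
- *Reports* $r_i^1,\dots,r_i^M\in\Theta_i$, where $M$ is fixed below.

The license $*$ is free and yields nothing. A license $\sigma_i=(\sigma_{-i},k)$ costs $1$. It yields $B(\sigma_i)$ units of test trade $k$ if the opponents' licenses are $\sigma_{-i}$ and the cue for $i$ is $\sigma_i$. If $\sigma_i$ is the $e$-th of the $J$ hierarchies of its depth, then $B(\sigma_i):=J(2\kappa)^{J-e}$.

The clock $0$ is free and yields nothing. A clock $x\ge1$ costs $1$. It returns $2$ if $x\ge2$ and all opponents choose the clock $x-1$.

**Continuation.** There are three cases.

- If all clocks are $0$, the *real dialogue* takes place.
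- Suppose $i$ speaks at $h$ and $\sigma_{-i}\in\Sigma^D_{-i}$. If $x_i=0$ and every $j\ne i$ chooses license $\sigma_j$ and clock $x(h,\sigma_{-i})$, the *drill* $(h,\sigma_{-i})$ takes place. The mechanism holds the dialogue with $i$ alone and supplies the others' messages from the *target* $h$. It stops once she departs from $h$ or sends a message at $h$.
- Otherwise play ends.

When an agent speaks, she knows only her own opening move and the current transcript. She is not told whether the dialogue is real.

**Stakes.** For each sequence $b$ of at most $N$ bids, define positive numbers $G_1(b),\dots,G_{K+1}(b)$, and call $\varphi(b):=G_{K+1}(b)$ the *fee*. Start from $G_l(\emptyset):=\delta^{(N+1)l}$ and set
$$G_l(b,k):=\begin{cases}\delta\,G_l(b)&\text{if } l<k,\\ G_l(b)&\text{if } l=k,\\ \delta\,\varphi(b)\,G_l(b)/G_1(b)&\text{if } l>k.\end{cases}$$
Each bid multiplies a ratio $G_{l+1}/G_l$ by at most $1/\delta$. By induction, every $G_l$ weakly decreases as $b$ is extended, and
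$$G_1(b)\le\delta,\qquad G_{l+1}(b)\le\delta G_l(b), \tag{2}$$
$$G_l(b,k)\le\delta\varphi(b)\ \text{ if } l>k,\qquad \varphi(b,k)\le\delta^{K+1}\varphi(b). \tag{3}$$

Let $b$ denote an agent's own bids so far. Her *dialogue payoff* comes from four sources.

- *Fees.* Every message other than quit costs her $\varphi(b)$, in a real dialogue and in a drill alike.
- *Options.* At the end of the real dialogue, an agent who has not retired sees the final transcript. She may accept or refuse $G_k(b)$ units of test trade $k$, where $k$ is her last bid.
- *Drill trades.* Suppose that in the drill $(h,\sigma_{-i})$ she sends at $h$ a challenge $\theta$ such that $\theta_{-i}$ fits $\sigma_{-i}$. She then receives $\delta^{k-K-1}\varphi(b)$ units of test trade $k$, where $w^k=v_i(\theta)$.
- *Fines.* If the real dialogue ends with transcript $z$, a report $r_j^e$ is *false* if $r_j^e\notin\Psi_j(z)$. Let $F:=\frac\delta2\min_{b'}\varphi(b')$. She pays $F/M$ for each false report of hers. She also pays $F$ if one of them is in the earliest position in which anyone's report is false.

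**Outcome.** Take $q^\circ$ in the interior of $Q$. The outcome is
$$\frac{1-\lambda}{M}\sum_{e=1}^Mf(r^e)+\lambda\,(q^\circ,0)+\eta\cdot(\text{side terms}).$$
The side terms are bounded independently of $M$. So we can choose $\lambda\in(0,1)$, and then $\eta>0$, such that all outcomes are feasible and are within $\varepsilon$ of $f(\theta)$ whenever all reports equal $\theta$. Finally, choose $M>U/(\eta F)$, where $U$ bounds all differences $|u_i(f(\theta'),\theta)-u_i(f(\theta''),\theta)|$.

### 4.3 Why It Works

The first lemma says that the dialogue is long enough.

**Lemma 3.** *At every final transcript $z$, each $\Psi_i(z)$ has at most one element.*

Now fix any context structure. Let $A_i^d(t_i)$ be the set of licenses of depth $d$ chosen by some strategy in $R_i^d(t_i)$. The next two lemmas say how long a drill survives and what its participants reveal.

**Lemma 4.**

1. *No strategy in $R_i^m(t_i)$ has a clock in $\{1,\dots,m\}$.*
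2. *For $d<D$, a license $\sigma_i=(\sigma_{-i},k)$ of depth $d+1$ belongs to $A_i^{d+1}(t_i)$ if and only if, for some $\pi\in\Pi_i(t_i)$,*
$$B(\sigma_i)\int \max\{g_k(v_i(\vartheta(t))),0\}\;\mathbf 1\big[\sigma_{-i}\in A_{-i}^d(t_{-i})\big]\,\pi(dt_{-i})\ \ge\ 1. \tag{4}$$
3. *Let $\sigma_i\in A_i^d(t_i)$. For every $m$, every cue, and every clock $x$ with $x=0$ or $x>m$, some strategy in $R_i^m(t_i)$ opens with $\sigma_i$, that cue, and $x$.*

**Lemma 5.** *For $d\le D$, the set $A_i^d(t_i)$ is nonempty, and $\vartheta_i(t_i)$ fits its earliest element.*

The last lemma is the core of the argument. It applies whether or not the speaker has been surprised.

**Lemma 6.** *Let $i$ speak at $h$ and let $a$ be a message. Suppose $s_i\in R_i^{\ell(h,a)}(t_i)$ has clock $0$, sends $i$'s messages in $h$, and sends $a$ at $h$. Then $\vartheta_i(t_i)\in\Psi_i(h,a)$.*

**Example (continued).** Return to the misaligned buyers of Section 1.1, with $D=1$, and let Ann speak first. She bids for the valuation $3$, which no type in Bob's context would do. Bob concludes that he is in a drill. The earliest license available in his context belongs to the type that expects the value $2$, so he is certain that $\theta_a=0$. He challenges with the state $(0,1)$. He is wrong about Ann but truthful about himself, and the mechanism records only the latter.

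## 5 Exogenous vs. Endogenous Contexts

Our contexts concern types only, so they can be specified before the mechanism is known. The contexts of Battigalli & Friedenberg and of Guarino & Ziegler may also restrict conditional beliefs about play. If all such restrictions are allowed, no analogue of Theorem 1 holds, even under transparency.

To see this, take the buyers of Section 1.1 and any mechanism. Consider the complete-information game in which both value the good at $3/2$. It has a finite epistemic type structure in which RCSBR is nonempty (Battigalli & Friedenberg, 2012, Theorem 1, applied to the strongly rationalizable set).

Pair each type of that structure with each payoff type. At every information set, let payoff type $0$ assign probability $3/4$ to $\theta_j=1$, and let payoff type $1$ assign probability $1/4$, independently of everything else. Every expected valuation is then $3/2$. By induction, each order of rationality and strong belief holds for a pair exactly when it holds for the original type. All four states therefore share an RCSBR path, and only constant SCFs can be implemented.

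In this example, then, what defeats the designer is a restriction on how agents may interpret moves. Disagreement about types does not.

## 6 Discussion

### 6.1 On Environments with Twins

Theorem 1 identifies the environments in which incentive compatibility is the only constraint. When there are twins, Proposition 1 gives necessary conditions on an SCF. We do not claim that they are sufficient, and we leave the characterization for those environments open.

### 6.2 On the Instruments

The proof uses private consumption, since one agent's test trades must not affect the others. It also uses unobserved moves, and side payments that are small but need not balance. We have not shown that any of these can be dispensed with.

### 6.3 On the Depth of Reasoning

The number of steps, $m_0+M$, is the same for all contexts, but it is very large. The result determines what forward induction makes possible in principle. It does not offer a practical auction format.

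## Appendix: Proofs

**Proof of Lemma 1.** Suppose every $R_j^m(t_j)$ is nonempty, as is true for $m=0$. Then $R^m_{-i}$ meets $S_{-i}\times C_i(t_i)$, so strong belief gives it initial probability one. This proves part 2.

For part 3, let $\nu$ be an $m$-conjecture. For each $l\le m$, take a finitely supported measure $\nu_l$ on $R^l_{-i}\cap(S_{-i}\times C_i(t_i))$ that gives positive probability to every strategy profile occurring in that set. At each $h$, condition the first of $\nu,\nu_m,\dots,\nu_0$ that gives $S_{-i}(h)$ positive probability. This defines a CPS. If $R_{-i}^l$ meets the conditioning event, the measure used is $\nu_l$ or an earlier one, and so is concentrated on $R^l_{-i}$. This proves part 3.

An $m$-conjecture exists: take $\pi\in\Pi_i(t_i)$ and attach to each $t_j$ the first element of $R^m_j(t_j)$ in a fixed listing of $S_j$. Hence $R_i^{m+1}(t_i)\neq\emptyset$, which completes the induction. A decreasing sequence of nonempty finite sets has a nonempty intersection. ∎

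**Proof of Lemma 2.** Write $\theta_i\approx_i^d\theta_i'$ if both fit a common hierarchy of depth $d$. Then $\theta_i\approx^{d+1}_i\theta_i'$ if and only if $v_i(\theta_i,\theta_{-i})=v_i(\theta_i',\theta'_{-i})$ for some $\theta_{-i}$ and $\theta'_{-i}$ related agent by agent at depth $d$. All pairs are related at depth $0$, so the relations decrease with $d$ and are constant from some $D\geq1$ on. At that depth they are self-supporting, and hence relate no distinct payoff types. ∎

**Proof of Lemma 3.** A retired agent's set has at most one element. If someone never retires, the dialogue has $N$ rounds. The sets only shrink, so in some round none of them changes. Let $(\Psi_j)_j$ be the sets in that round, and suppose $|\Psi_i|\ge2$.

Agent $i$ bids in that round without changing her set, so $\Psi_{-i}$ is nonempty. Thus every $\Psi_j$ is nonempty. Each agent $j$ either has a singleton set or bids some $k$ in that round. In the latter case, every element of $\Psi_j$ has valuation $w^k$ against some profile in $\Psi_{-j}$. Hence the relations $\Psi_j\times\Psi_j$ are self-supporting, which contradicts the absence of twins. ∎

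**Proof of Lemma 4.** We use two facts about the mechanism.

First, the dialogue payoff has absolute value at most $\kappa\delta+(N+1)\delta\le1/5$. Indeed, by (2), an agent receives at most one option or drill trade, of size at most $\delta$. She pays at most $N$ fees, each at most $\delta$, and fines of at most $\delta$ in total.

Second, her cue does not affect her payoff, and her license affects it only through the license's own cost and yield. If her clock is positive, she has no dialogue payoff. If it is $0$, the continuation depends on neither her license nor her cue. Nor do these choices affect her later conditioning events.

*Part 1.* We argue by induction on $m$, the case $m=0$ being vacuous. Under an $m$-conjecture, a clock in $\{1,\dots,m+1\}$ returns nothing. Switching to the clock $0$ saves $1$ and loses at most $2/5$. Now apply Lemma 1(2).

*Necessity in part 2.* A strategy in $R_i^{d+1}(t_i)$ with license $\sigma_i$ is a best reply to a $d$-conjecture. Let $\pi$ be its marginal on types. Since $*$ is free, the expected yield of $\sigma_i$ is at least $1$. That yield is at most the left side of (4).

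*The remaining claims.* Call a license *affordable* for $t_i$ if it is $*$ or satisfies (4) for some $\pi\in\Pi_i(t_i)$. We have just shown that all elements of $A_i^d(t_i)$ are affordable. We prove the conclusion of part 3 for all affordable licenses, by induction on $m$. This yields both part 3 and sufficiency in part 2. The case $m=0$ is trivial.

Assume the claim for $m$. Let $\sigma_i$ be affordable, and let $x=0$ or $x>m+1$. If $\sigma_i\ne*$, take $\pi$ from (4) and let $E$ be the event on which the integrand is positive. If $\sigma_i=*$, take any $\pi\in\Pi_i(t_i)$ and let $E=\emptyset$. By the induction hypothesis, there is an $m$-conjecture with marginal $\pi$ under which:

- on $E$, the opponents' licenses are $\sigma_{-i}$ and the cue for $i$ is $\sigma_i$;
- off $E$, their licenses and the cue for $i$ are $*$;
- their clocks are $x-1$ if $x>0$, and $0$ if $x=0$.

The selection is measurable because there are finitely many strategies.

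Under this conjecture, $\sigma_i$ has nonnegative net value, $*$ has net value $0$, and every other license has net value $-1$. So $\sigma_i$ is an optimal license. The clock $x$ earns at least $1$ more than any other clock, which outweighs any change in the dialogue payoff. So every best reply has clock $x$.

Take the CPS from Lemma 1(3) and a sequential best reply to it. Replace its license by $\sigma_i$ and its cue by the desired one, keeping its later behavior. By the second fact, the result is again a sequential best reply, and so lies in $R_i^{m+1}(t_i)$. ∎

**Proof of Lemma 5.** We argue by induction on $d$, the case $d=0$ being trivial. For a license $\tau=(\tau_{-i},l)$ of depth $d+1$, let
$$E(\tau):=\{t_{-i}:\ \tau_{-i}\in A^d_{-i}(t_{-i}),\ v_i(\vartheta(t))=w^l\}.$$
By (1) and Lemma 4(2), $\tau\in A_i^{d+1}(t_i)$ whenever $B(\tau)\pi(E(\tau))\ge1$ for some $\pi\in\Pi_i(t_i)$. The $J$ events $E(\tau)$ cover $T_{-i}$, and $B(\tau)\ge J$. Hence $A_i^{d+1}(t_i)$ is nonempty.

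Let $\sigma_i=(\sigma_{-i},k)$ be its earliest element, and let $\pi$ satisfy (4). The event $E$ on which the integrand is positive has $\pi(E)\ge1/(\kappa B(\sigma_i))$. On the other hand,
$$\sum_{\tau<\sigma_i}\pi(E(\tau))\le\sum_{\tau<\sigma_i}\frac1{B(\tau)}<\frac1{(2\kappa-1)B(\sigma_i)}\le\frac1{\kappa B(\sigma_i)}.$$
So some $t_{-i}\in E$ lies in no $E(\tau)$ with $\tau<\sigma_i$.

Let $\tau_{-i}$ be the earliest element of $A^d_{-i}(t_{-i})$, and let $v_i(\vartheta(t))=w^l$. Since $t_{-i}\in E$, we have $\tau_{-i}\le\sigma_{-i}$ and, by (1), $l\le k$. Since $t_{-i}\in E(\tau_{-i},l)$, both are equalities. The earliest element of a product set consists of the earliest elements of its factors. So $\vartheta_{-i}(t_{-i})$ fits $\sigma_{-i}$ by the induction hypothesis, and $\vartheta_i(t_i)$ fits $\sigma_i$. ∎

**Proof of Lemma 6.** We use strong induction on $m:=\ell(h,a)$. Prefixes of a transcript have lower ranks, and only $j$'s messages change $\Psi_j$. The induction hypothesis therefore gives:

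> (IH) If $\ell(h')<m$ and $s_j\in R_j^{\ell(h')}(t_j)$ has clock $0$ and sends $j$'s messages in $h'$, then $\vartheta_j(t_j)\in\Psi_j(h')$.

Let $\theta_i:=\vartheta_i(t_i)$. By (IH), $\theta_i\in\Psi_i(h)$. Let $\mu$ be a CPS that justifies $s_i\in R_i^m(t_i)$. We also write $h$ for the information set given by $i$'s opening move and this transcript. Let $b$ be her bids in $h$, and abbreviate $\varphi:=\varphi(b)$ and $G_l:=G_l(b)$.

*Step 1: what she believes at $h$.* By Lemma 5, the union of the sets $A_{-i}^D(t_{-i})$ over $t_{-i}\in C_i(t_i)$ is nonempty. Let $\sigma^*_{-i}$ be its earliest element and let $x^*:=x(h,\sigma_{-i}^*)$. Set
$$m':=\begin{cases}m-1&\text{if $a$ is a bid,}\\ x^*-1&\text{otherwise.}\end{cases}$$
Call a bid $l$ *settled* if $a$ is not a bid, or if $a$ is a bid and $l<a$. By the definition of ranks:

- $D\le\ell(h)\le m'<m$ and $m'<x^*$;
- for every settled $l$, all transcripts in the subtree of $(h,l)$ have rank at most $m'$.

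Since $x^*>m'$, Lemma 4(3) shows that some type profile in her context can trigger the drill $(h,\sigma^*_{-i})$ with strategies in $R_{-i}^{m'}$. That drill allows $h$. Strong belief therefore gives
$$\mu(R_{-i}^{m'}\mid h)=1. \tag{5}$$

Let $p_l$ be the probability, under $\mu(\cdot\mid h)$, that the dialogue is real and her valuation is $w^l$. By (5) and (IH), if the dialogue is real, the opponents' payoff types almost surely lie in $\Psi_{-i}(h)$.

*Step 2: what she can guarantee.* We compare continuations at $h$ by their expected dialogue payoff, net of fees already paid. All other parts of her utility are fixed by the opening moves. By (3) and the choice of $F$, fees after the current message and fines total at most $(N+1)\delta\varphi\le0.1\varphi$. Hence
$$\text{quitting is worth between }-0.1\varphi\text{ and }0. \tag{6}$$

Let $l$ be settled, and suppose she bids $l$ now and in all later rounds. If the dialogue is real, it ends at some $z$ with $\ell(z)\le m'$. By (5), (IH), and Lemma 3, $\Psi_{-i}(z)$ almost surely consists of the opponents' true payoff types. She can then accept her option exactly when her valuation is $w^l$. Repeating the bid $l$ leaves its size equal to $G_l$. Hence
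$$\text{repeating a settled bid $l$ is worth at least }p_lG_l-1.1\varphi. \tag{7}$$

*Step 3: $a$ is a bid $k$.* If $p_k>0$, then $\theta_i\in\Psi_i(h,k)$ by Step 1. Suppose instead that $p_k=0$. We bound the value of every continuation that starts with $k$.

In a real dialogue with valuation $w^l$, an option has positive value only if its index is at least $l$, by (1). By (2) and the monotonicity of the stakes, its size is then at most $G_l(b,k)$. This is $\delta G_l$ if $l<k$, and at most $\delta\varphi$ if $l>k$, by (3). In a drill, she can obtain a trade only at a later target. Its size is at most $\delta^{-K}\varphi(b,k)\le\delta\varphi$.

Let $P:=\max_{l<k}p_lG_l$, with $P:=0$ if $k=1$. The continuation is worth at most
$$-\varphi+\kappa\delta\varphi+\kappa\delta KP\ \le\ -0.9\varphi+0.1P .$$
Optimality and (6) require $P\ge8\varphi$, so $k>1$. Optimality and (7) then require $-0.9\varphi+0.1P\ge P-1.1\varphi$, that is, $0.9P\le0.2\varphi$. This is a contradiction.

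*Step 4: $a$ is a challenge or quit.* Now $m'=x^*-1$. By (5) and Lemma 4(1), any drill with positive probability at $h$ has a clock of at least $x^*$.

A drill of $i$ that allows $h$ has target $h$, or a target at which $i$ speaks after bidding at $h$. Targets of the second kind have clocks below $x^*$. So the drill is $(h,\sigma_{-i})$ for some $\sigma_{-i}\le\sigma^*_{-i}$. Since $m'\ge D$, the opponents' types $t_{-i}\in C_i(t_i)$ satisfy $\sigma_{-i}\in A_{-i}^D(t_{-i})$. It follows that $\sigma_{-i}=\sigma^*_{-i}$, and that this is the earliest element of $A^D_{-i}(t_{-i})$.

By Lemmas 2 and 5, exactly one profile $\theta^*_{-i}$ fits $\sigma^*_{-i}$, and it is almost surely the opponents' profile of payoff types in the drill. Let $p_0$ be the probability of that drill, so that $p_0+p_1+\dots+p_K=1$. Let $w^{k}=v_i(\theta_i,\theta^*_{-i})$ and $Y:=p_0\,\delta^{k-K-1}\varphi$. Then
$$\text{the challenge $(\theta_i,\theta^*_{-i})$ is worth at least }Y-1.1\varphi. \tag{8}$$

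All bids are settled, $G_l\ge\varphi/\delta$ for $l\le K$, and $Y\ge p_0\varphi/\delta$. One of $p_0,\dots,p_K$ is at least $1/(K+1)$. So, by (7) and (8), some continuation is worth at least $10\varphi-1.1\varphi>0$. By (6), she does not quit.

Consider any challenge $\theta'\ne(\theta_i,\theta_{-i}^*)$. If $\theta'_{-i}\ne\theta^*_{-i}$, it almost surely yields no trade. Otherwise it yields a test trade $k'\ne k$, because $v_i(\cdot,\theta^*_{-i})$ is injective. By (1), the expected value of that trade is nonpositive if $k'<k$, and at most $\kappa\delta Y$ if $k'>k$. So the challenge is worth at most $0.1Y-\varphi$.

If it were optimal, (6) would require $Y\ge9\varphi$, and (8) would require $0.9Y\le0.1\varphi$. This is a contradiction. Hence $a=(\theta_i,\theta^*_{-i})$, and $\theta_i\in\Psi_i(h,a)$. ∎

**Proof of Proposition 1.** For incentive compatibility, let $T_i:=\Theta$. Type $\theta$ of agent $i$ has payoff type $\theta_i$, and its context is the single profile in which every opponent has type $\theta$. The structure is finite, so the procedure stops after finitely many steps.

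Take a mechanism as in Definition 2 for a given $\varepsilon$, and take $s_i\in R_i^\infty(\theta)$ and $s_i'\in R_i^\infty((\theta_i',\theta_{-i}))$. By Lemma 1(2), $s_i$ is a best reply in state $\theta$ to a belief on $\prod_{j\ne i}R_j^\infty(\theta)$. Against every profile in that set, $s_i$ gives an outcome within $\varepsilon$ of $f(\theta)$, and $s_i'$ gives one within $\varepsilon$ of $f(\theta_i',\theta_{-i})$. Letting $\varepsilon\to0$ gives the inequality.

For twins, let $(\approx_j)_j$ be the largest self-supporting profile. For each related pair $\theta_i^0\approx_i\theta_i^1$, fix supporting profiles $\theta_{-i}^0$ and $\theta_{-i}^1$ as in Definition 3. Create two types $(\theta_i^0,\theta_i^1,c)$, for $c\in\{0,1\}$. Such a type has payoff type $\theta_i^c$, and its context is the single profile $((\theta_j^0,\theta_j^1,c))_{j\ne i}$.

The two types of a pair have the same valuation at every information set, and their contexts consist of corresponding types of the same pairs. By induction on $m$, they have the same set $R_i^m$ in every mechanism. Every payoff type occurs in this structure, because the relations contain the identity. Hence, for twins $\theta_i,\theta_i'$ and any $\theta_{-i}$,
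$$\text{one strategy profile survives in both states }(\theta_i,\theta_{-i})\text{ and }(\theta_i',\theta_{-i}). \tag{9}$$
The values of $f$ at these states are therefore within $2\varepsilon$ of each other, for every $\varepsilon>0$. ∎

**Proof of Theorem 1.** Statement 2 implies statement 1 by (9).

Suppose $\theta_i$ has a twin. Consider the SCF that keeps the allocation fixed and pays $1$ to some $j\ne i$ exactly when $i$'s payoff type is $\theta_i$. It is ex post incentive compatible, and by Proposition 1 it is not implementable. So statement 3 implies statement 1.

Now assume statement 1 and use the mechanism of Section 4.2. Fix a context structure, any type profile $t$, and $s\in\prod_jR_j^{m_0}(t_j)$. By Lemma 4(1), all clocks are $0$, so the real dialogue takes place. Its final transcript $z$ has rank at most $m_0$. By Lemmas 3 and 6,
$$\Psi_j(z)=\{\vartheta_j(t_j)\}\quad\text{for every }j. \tag{10}$$
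Taking $f$ constant, this proves statement 2.

For statement 3, we show by induction on $e\le M$ that the first $e$ reports of every strategy in $R_i^{m_0+e}(t_i)$ equal $\vartheta_i(t_i)$. Let $e\geq 1$ and assume this for $e-1$. Suppose a strategy in $R_i^{m_0+e}(t_i)$ has an untruthful $e$-th report.

By Lemma 1(2), it is a best reply to an $(m_0+e-1)$-conjecture. Under that conjecture, (10) holds and everyone's first $e-1$ reports are truthful. Let $i$ correct her $e$-th report and change nothing else. The dialogue is unaffected, and there are two cases.

- All opponents' $e$-th reports are truthful. Her utility from $f(r^e)$ weakly rises, by ex post incentive compatibility. Her fines fall by at least $F/M$.
- Some opponent's $e$-th report is false. She avoids the fine $F$, which is worth $\eta F$. She loses at most $U/M<\eta F$ through $f(r^e)$.

She gains strictly in both cases, which is a contradiction. After $m_0+M$ steps all reports are therefore truthful, and the outcome is within $\varepsilon$ of $f(\vartheta(t))$. Neither $m_0$ nor $M$ depends on the context structure. ∎

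**Proof of Corollary 1.** If $\theta_i\ne\theta_i'$, the equation $v_i(\theta)=v_i(\theta')$ holds for at most one $\gamma$. So the environment is twin-free for all but finitely many $\gamma$. For $\gamma<1$, it is efficient to give the good to an agent with the highest payoff type. The winner $i$ pays $\max_{j\ne i}\theta_j+\gamma\sum_{j\ne i}\theta_j$, so her surplus from winning is $\theta_i-\max_{j\ne i}\theta_j$, whatever she reports. This SCF is ex post incentive compatible, and Theorem 1 applies. ∎
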